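\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Fair division of matroids with spare agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of dividing \emph{all} elements of a matroid $M$ among $n$ agents with nonnegative additive valuations, so that every bundle is independent. Such a division exists as soon as $n$ reaches the chromatic number $\chi(M)$. How much envy is unavoidable?

It is conjectured that envy-freeness up to one good (EF1) can always be achieved. For arbitrary matroids and valuations this is known in the \emph{epistemic} sense, where agents compare their bundles with imaginary ones. We bound the envy between the actual bundles, provided that there are spare agents. If $n\ge 2\chi(M)$, then there is a division in which every agent would envy nobody after adding a single good to her bundle. There is also a division which is envy-free up to two goods. If merely $n>\chi(M)$, then the envy of each agent can be kept within $O(n/(n-\chi(M)))$ times the value of her best good.

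We also treat agents with individual matroids $M_1,\ldots,M_n$. We disprove a conjecture of Anholcer, Bartkowiak, Bosek, and Grytczuk by showing that an EF1 division need not exist even when $\chi(M_i)=O(n^{2/3})$ for all $i$. On the other hand, it does exist if the agents rank the goods in the same way and $n\ge 12\chi(M_i)$ for all $i$.
\end{abstract}
\maketitle

\section{Introduction}

When goods cannot be cut into pieces, some envy is usually inevitable, and one tries to keep it small. The basic result of this kind is due to Lipton, Markakis, Mossel, and Saberi \cite{LMMS}: the envy never has to exceed the value of a single good. Their allocations are in fact envy-free up to one good (EF1), a notion singled out by Budish \cite{Budish}.

The picture changes when only some bundles are admissible and no good may be thrown away. Biswas and Barman \cite{BB} studied the case where the admissible bundles are the independent sets of a matroid, and obtained EF1 allocations for partition matroids. Dror, Feldman, and Segal-Halevi \cite{DFS} considered further classes, as well as agents with different matroids. Recently, Cookson and Shah \cite{CS} settled the case of three agents and a laminar matroid. They also handled several other classes, including transversal matroids, by reducing them to partition matroids. This route is closed in general. For binary matroids, such a reduction may have to increase the chromatic number by an unbounded factor \cite{AKKO}.

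For arbitrary matroids, the progress has concerned mainly agents with a common valuation. Building on the equitability theorem of Akrami, Liu, Raj, and V\'egh \cite{ALRV}, B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT} proved that EF1 allocations exist when this valuation is additive. Anholcer, Bartkowiak, Bosek, and Grytczuk \cite{ABBG} had shown that such a result yields \emph{epistemic} EF1 allocations for distinct additive valuations. In an epistemic EF1 allocation each agent can rearrange the goods of the others so that her envy becomes small. Her envy towards the bundles that the others really hold may still be large. The same authors conjectured that true EF1 allocations exist, even when every agent has her own matroid.

In this paper we study what can be gained when there are more agents than are needed to carry the goods. We show that a constant factor of spare agents reduces the envy to one good if the agents share the matroid (Theorem \ref{thm:common}), or if they share the ranking of the goods (Theorem \ref{thm:blocks} and Corollary \ref{cor:ranking}). If they share neither, then no constant factor keeps the envy bounded (Theorem \ref{thm:negative}). The positive results hold for all matroids, all goods are allocated, and all bundles are independent. The EF1 conjecture for a common matroid is not settled here.

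\section{The setting and the results}

Let $E$ be a set of $m\ge1$ \emph{goods} and let $A=\{1,\ldots,n\}$ be a set of \emph{agents}. For a function $a$ on $E$ and $X\subseteq E$ we write $a(X)=\sum_{g\in X}a(g)$. Each agent $i$ has a \emph{valuation} $v_i\colon E\to\mathbb R_{\ge0}$, so all valuations are nonnegative and additive. We abbreviate $X\cup\{g\}$ and $X\setminus\{g\}$ to $X+g$ and $X-g$. Parts of a partition may be empty.

A partition $(X_1,\ldots,X_n)$ of $E$ is \emph{envy-free up to $t$ goods} (EF$t$) if for all $i,j\in A$ there is a set $C\subseteq X_j$ with $|C|\le t$ and $v_i(X_i)\ge v_i(X_j\setminus C)$. We call it \emph{envy-free up to one added good} (EF1$^+$) if for every $i\in A$ there is a good $f_i$ such that
\[
v_i(X_i+f_i)\ge v_i(X_j)\qquad\text{for all }j\in A.
\]
Like EF1, this condition bounds the envy of an agent by the value of her best good. It does not imply EF1, since $f_i$ need not lie in the envied bundle.

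The rank function and the closure operator of a matroid are denoted by $r$ and $\cl$. The \emph{chromatic number} $\chi(M)$ of a loopless matroid $M=(E,\mathcal I)$ is the least number of independent sets covering $E$. Thus $|X|\le\chi(M)\,r(X)$ for every $X\subseteq E$. The central problem in the area, which originates in \cite{BB}, appears in \cite{ABBG} as Conjecture~2.

\begin{conjecture}\label{conj:common}
If $\chi(M)\le n$, then for any valuations $v_1,\ldots,v_n$ there is an EF1 partition of $E$ into $n$ independent sets of $M$.
\end{conjecture}

Our main result is the following.

\begin{theorem}\label{thm:common}
Let $M$ be a matroid on $E$ with $\chi(M)=k<n$, and let $v_1,\ldots,v_n$ be arbitrary nonnegative additive valuations.
\begin{enumerate}
\item[(i)] If $n\ge2k$, then there is an EF1$^+$ partition of $E$ into $n$ independent sets.
\item[(ii)] If $n\ge2k$, then there is an EF2 partition of $E$ into $n$ independent sets.
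\item[(iii)] Let $\rho=\lfloor (n-1)/(n-k)\rfloor$. There is a partition of $E$ into independent sets $X_1,\ldots,X_n$ such that
\[
v_i(X_j)-v_i(X_i)\le(2\rho+1)\max_{g\in E}v_i(g)\qquad\text{for all }i,j\in A.
\]
\end{enumerate}
\end{theorem}

The partitions in (i) and (ii) may be different. By (iii), a single spare agent already gives a bound that depends neither on the matroid nor on the number of goods. For valuations with values $0$ and $1$, an envy of at most $1$ is the same as EF1, so (i) has the following consequence.

\begin{corollary}
Conjecture \ref{conj:common} holds for all matroids with $n\ge2\chi(M)$ if $v_i(g)\in\{0,1\}$ for all $i$ and $g$.
\end{corollary}

Suppose now that each agent $i$ has her own matroid $M_i$ on $E$. A partition $(X_1,\ldots,X_n)$ of $E$ is \emph{feasible} if each $X_i$ is independent in $M_i$. The next statement is the goods version of Conjecture~4 in \cite{ABBG}.

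\begin{conjecture}\label{conj:various}
If $\chi(M_i)\le n$ for all $i\in A$, then for any valuations there is a feasible EF1 partition.
\end{conjecture}

Our positive result in this direction comes from a coloring theorem.

\begin{theorem}\label{thm:blocks}
Let $M_1,\ldots,M_n$ be matroids on $E$ with $n\ge12\chi(M_i)$ for all $i$. Let $E$ be divided into blocks of size at most $n$. Then there is a feasible partition in which every agent receives at most one good from each block.
\end{theorem}

\begin{corollary}\label{cor:ranking}
Suppose that $n\ge12\chi(M_i)$ for all $i$, and that the goods can be numbered so that $v_i(g_1)\ge\cdots\ge v_i(g_m)$ for all $i$. Then there is a feasible EF1 partition.
\end{corollary}

Indeed, cut the sequence $g_1,\ldots,g_m$ into consecutive blocks of size $n$, the last one possibly shorter. An agent values her good from one block at least as much as any good from the next block. So her envy towards a bundle disappears when its good from the first block is removed.

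Theorem \ref{thm:blocks} is also related to the conjecture of Aharoni and Berger \cite{AB} that the ground set of two matroids $M,M'$ can be covered by $\max\{\chi(M),\chi(M')\}+1$ common independent sets. Berger and Guo \cite{BG} proved the bound $\chi(M)+\chi(M')$. If $M'$ is a partition matroid with unit capacities and $\chi(M')\ge12\chi(M)$, then Theorem \ref{thm:blocks} gives the exact value $\chi(M')$.

Finally, neither the spare agents nor the common ranking can be dropped from Corollary~\ref{cor:ranking}.

\begin{theorem}\label{thm:negative}
Fix an integer $t\ge1$. In each of the following cases there are partition matroids $M_1,\ldots,M_n$ and valuations with values in $\{0,1\}$ such that every feasible partition satisfies $v_i(X_j)-v_i(X_i)>t$ for some $i,j$.
\begin{enumerate}
\item[(i)] $n\ge2$ is arbitrary, $\chi(M_i)=n$ for all $i$, and all valuations are equal.
\item[(ii)] $n$ is sufficiently large and $\chi(M_i)\le C_t\,n^{(t+1)/(t+2)}$ for all $i$, where $C_t$ depends only on $t$.
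\end{enumerate}
In particular, Conjecture \ref{conj:various} is false, even when $\chi(M_i)=O(n^{2/3})$ for all $i$.
\end{theorem}

Part (i) is a version of the familiar obstruction given by the two perfect matchings of an even cycle; compare the examples in \cite{BLRT,DFS}.

\section{Proof of Theorem \ref{thm:common}}

Here is the plan. We set up a market in which the agents have almost equal budgets. Prices may be very negative, which makes the agents carry unwanted goods. An equilibrium of such a market is in general fractional, because the ties between goods may form long cycles. We break every such cycle by offering some agent a cheap private copy of some good. A fixed point theorem and a dimension count then give an equilibrium in which each agent has to give up at most one good. With spare agents, the goods that remain unsold have small rank, and this lets us allocate them.

Markets with equal or almost equal budgets go back to Hylland and Zeckhauser \cite{HZ} and Budish \cite{Budish}. Comparing the prices of bundles up to one good is an idea of Barman, Krishnamurthy, and Vaish \cite{BKV}, and a fixed point over perturbed welfare weights was used by Mahara \cite{Mahara}. Our final pigeonhole step is modeled on an argument of Alishahi and Meunier \cite{AM}.

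\subsection*{Two topological lemmas}
We use the theorem of Eilenberg and Montgomery \cite{EM} in the following form.

\begin{lemma}\label{lem:EM}
Let $D$ be a nonempty convex polytope. Suppose that every $z\in D$ is assigned a nonempty contractible compact polyhedron $\Psi(z)\subseteq D$, and that the graph of $\Psi$ is closed. Then $z\in\Psi(z)$ for some $z\in D$.
\end{lemma}

For sets $I\subseteq Z$, let $[I,Z]$ be the box of all vectors lying coordinatewise between their characteristic vectors. For a family of sets $\mathcal X$, let $K(\mathcal X)$ be the union of the boxes $[I,Z]$ with $I,Z\in\mathcal X$ and $I\subseteq Z$.

\begin{lemma}\label{lem:contractible}
Let $N$ be a direct sum of matroids, whose ground sets are called classes, and let $R$ be a finite set. Some elements of $N$ are attached, each to one member of $R$. Regard an attached element as an edge between its class and this member, and suppose that these edges form a forest. Let $\mathcal X$ consist of the independent sets of $N$ that contain, for every $g\in R$, an element attached to $g$. If $\mathcal X\ne\emptyset$, then $K(\mathcal X)$ is contractible.
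\end{lemma}

\begin{proof}
We use induction on the number of elements of $N$. If there are none, then $K(\mathcal X)$ is a point. If an element $e$ is a loop or is not attached, then $X-e\in\mathcal X$ for all $X\in\mathcal X$. Moving the coordinate $e$ to $0$ is a deformation retraction of $K(\mathcal X)$ onto the corresponding set for $N\setminus e$.

Otherwise, take a leaf of the forest and let its edge $e$ be attached to $g$. If the leaf is $g$, then $e$ belongs to every member of $\mathcal X$. If the leaf is a class, then $e$ is a coloop. In both cases $X+e\in\mathcal X$ for all $X\in\mathcal X$. Moving the coordinate $e$ to $1$ is a deformation retraction onto a copy of the corresponding set for $N/e$ and $R-g$.
\end{proof}

\subsection*{The market}
Scale the valuations so that $v_i(E)\le1/2$. Fix $0<\varepsilon<1/2$ and put
\[
L=1/\varepsilon,\qquad B=mL,\qquad \kappa=1/(m+1).
\]
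Let $P=A\times E$ be the set of \emph{pairs}. For $X\subseteq P$ write $X_i=\{g:(i,g)\in X\}$. We shall choose perturbations $\eta_i(g)\in(0,\varepsilon/m)$ and budgets $\beta_i\in(1,1+\varepsilon)$. For $\lambda\in\mathbb R^n$ put
\[
w_i(g)=\lambda_iv_i(g)+\eta_i(g),\qquad \bar w(i,g)=w_i(g)+B .
\]
If $\lambda\in[1,L]^n$, then $0<w_i(g)<L$.

A \emph{test system} is a system of linear equations in unknowns $\lambda\in\mathbb R^n$ and $\pi\in\mathbb R^u$, where $0\le u\le m$, which consists of
\begin{enumerate}
\item[(a)] equations $\xi\cdot\bar w=0$, for some linearly independent vectors $\xi\in\{0,\pm1\}^P$;
\item[(b)] equations $\zeta_i\cdot\bar w+\zeta_i'\cdot\pi+\zeta_i''B=\beta_i$, for some distinct agents $i$, where all entries of $\zeta_i,\zeta_i',\zeta_i''$ are integers of absolute value at most $m$;
\item[(c)] equations $\lambda_i=1$ or $\lambda_i=L$, for some distinct agents $i$.
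\end{enumerate}

\begin{lemma}\label{lem:generic}
One can choose $\eta$, $\beta$, and $\delta>0$ so that no test system with more than $n+u$ equations can be satisfied with an error less than $\delta$ in each equation.
\end{lemma}

\begin{proof}
Take such a system and substitute the values prescribed by (c). The remaining equations outnumber the remaining unknowns. Their coefficient matrix does not depend on $(\eta,\beta)$, while their constant terms are affine functions of $(\eta,\beta)$ with linearly independent linear parts. So the system is solvable only if $(\eta,\beta)$ lies in a proper affine subspace. There are finitely many test systems, so we can avoid all these subspaces. It remains to note that the error in an unsolvable linear system is bounded away from zero.
\end{proof}

Fix such a choice, and let $\lambda\in[1,L]^n$ from now on. Order the pairs linearly. For $e\in P$, let $d(e)$ be the minimum of $|\xi\cdot\bar w|$ over all $\xi\in\{0,\pm1\}^P$ whose first nonzero coordinate is $e$. Define
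\[
q_i(g)=-B-1+(B+1+L)\,\frac{d(i,g)}{\delta},\qquad \Gamma=\{e\in P:d(e)<\delta\}.
\]
The number $q_i(g)$ is the cost of a private copy of $g$ for agent $i$. It depends continuously on $\lambda$. For $(i,g)\notin\Gamma$ we have $q_i(g)\ge L>w_i(g)$, so the copy is not worth buying.

For a price vector $p\in[-B,\infty)^E$ put
\[
p_i(g)=\min\{p(g),q_i(g)\},\qquad a_i=w_i-p_i,\qquad
\Phi(p)=(1-\kappa)\,p(E)+\sum_{i\in A}\max_{Y\in\mathcal I}a_i(Y).
\]

\begin{lemma}\label{lem:prices}
The function $\Phi$ has a unique minimizer, which depends continuously on $\lambda$.
\end{lemma}

\begin{proof}
The function $\Phi$ is convex, and it strictly increases in $p(g)$ when $p(g)\ge L$. So its minimizers form a nonempty convex subset of $[-B,L]^E$. By the greedy algorithm, $\Phi$ is affine on the cells of a finite arrangement of hyperplanes of the forms $p(g)=\mathrm{const}$ and $p(g)-p(h)=\mathrm{const}$. We include the hyperplanes $p(g)=-B$ in this arrangement. The set of minimizers is then a union of closed cells.

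If this set is not a point, it contains a one-dimensional cell. The direction of such a cell is the characteristic vector of a nonempty set $S\subseteq E$. The slope of $\Phi$ in this direction differs from $(1-\kappa)|S|$ by an integer, so it is nonzero, a contradiction. Continuity follows from uniqueness and compactness, since $\Phi$ is continuous in $(\lambda,p)$.
\end{proof}

From now on $p$ denotes this minimizer. Let $R=\{g\in E:p(g)>-B\}$.

For an agent $i$ and a value $\alpha\ge0$ of $a_i$, the set $\{(i,g):a_i(g)=\alpha\}$ is a \emph{class} of \emph{potential} $\alpha$. It carries the matroid obtained from $M$ by restricting to $\{g:a_i(g)\ge\alpha\}$ and contracting $\{g:a_i(g)>\alpha\}$. Let $N$ be the direct sum of all these matroids. By the greedy algorithm, $X\subseteq P$ is independent in $N$ if and only if each $X_i$ is contained in a maximizer of $a_i$ over $\mathcal I$. If $X$ is a basis of $N$, then each $X_i$ is such a maximizer. Also, every maximizer contains a basis of each class of agent $i$ with positive potential.

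Let $H$ be the bipartite graph whose vertices are the classes and the goods. Its \emph{edges} are the pairs $(i,g)$ with $a_i(g)\ge0$ and $p(g)\le q_i(g)$. Such a pair joins its class to $g$. Give each good $g$ the potential $p(g)+B$. Then
\begin{equation}\label{eq:edge}
\text{the potentials of the two ends of an edge $e$ add up to }\bar w(e).
\end{equation}

\begin{lemma}\label{lem:forest}
The graph $H$ is a forest, and each of its components has at most one vertex of potential zero.
\end{lemma}

\begin{proof}
Otherwise $H$ contains an even cycle, or a path joining two distinct vertices of potential zero. Giving its edges alternating signs, we get by \eqref{eq:edge} a nonzero $\xi\in\{0,\pm1\}^P$ with $\xi\cdot\bar w=0$. If $(i,g)$ is the first nonzero coordinate of $\xi$, then $d(i,g)=0$. Hence $q_i(g)=-B-1<p(g)$, so $(i,g)$ is not an edge, a contradiction.
\end{proof}

Let $\mathcal X(\lambda)$ be the family of independent sets of $N$ that contain an edge at every good of $R$. Call a component of $H$ \emph{floating} if it contains a good but no vertex of potential zero.

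\begin{lemma}\label{lem:count}
The set $K(\mathcal X(\lambda))$ is nonempty and contractible, and the correspondence $\lambda\mapsto K(\mathcal X(\lambda))$ has a closed graph. Moreover, if $H$ has $u$ floating components, then
\begin{equation}\label{eq:count}
r(N)-|R|\le|\Gamma|-u .
\end{equation}
\end{lemma}

\begin{proof}
The $i$-th maximum in $\Phi$ is the maximum of the affine functions
\[
p\mapsto w_i(Y)-p(Y')-q_i(Y\setminus Y'),\qquad Y'\subseteq Y\in\mathcal I .
\]
If $(Y,Y')$ attains this maximum, then $Y$ maximizes $a_i$, we have $p\le q_i$ on $Y'$, and $q_i\le w_i$ on $Y\setminus Y'$. The subgradient condition for the minimizer $p$ gives, for each $i$, a probability distribution on such maximizers $(Y,Y')$ with the following property. If $x(i,g)$ and $y(i,g)$ are the probabilities that $g\in Y$ and $g\in Y'$, respectively, then
\begin{equation}\label{eq:clearing}
\sum_{i\in A}y(i,g)\le1-\kappa\quad\text{for all }g\in E,\text{ with equality for }g\in R.
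\end{equation}
We have $0\le y\le x\le1$. The vector $y$ is supported on the edges of $H$, and $x-y$ is supported on $\Gamma$. Further, $x$ is a convex combination of independent sets of $N$, and $x(C)=r(C)$ for every class $C$ of positive potential.

For $S\subseteq R$, the edges at the goods of $S$ have rank at least $(1-\kappa)|S|>|S|-1$ in $N$, by \eqref{eq:clearing}. So their rank is at least $|S|$. This is the condition in Rado's theorem \cite{Rado} for choosing an independent set with one edge at each good of $R$. Thus $\mathcal X(\lambda)\ne\emptyset$, and contractibility follows from Lemmas \ref{lem:contractible} and \ref{lem:forest}.

A fixed set $X$ belongs to $\mathcal X(\lambda)$ exactly when two conditions hold. First, each $X_i$ lies in a maximizer of $a_i$. Second, for each good $g$, either $p(g)=-B$, or $p(g)\le q_i(g)$ for some $i$ with $g\in X_i$. By Lemma \ref{lem:prices}, both conditions are closed in $\lambda$, so the graph is closed.

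To prove \eqref{eq:count}, split every class of potential zero into singletons, each becoming a separate vertex of potential zero. Every component still has at most one vertex of potential zero. Put $r_C=1$ for these singletons and $r_C=r(C)$ for the other classes. For a component $\tau$, let $m_\tau$ be the number of its goods that lie in $R$, let $\gamma_\tau$ be the number of pairs from $\Gamma$ in its classes, and let
\[
t_\tau=\sum_{C\in\tau}r_C-m_\tau .
\]
Then $r(N)-|R|\le\sum_\tau t_\tau$ and $\sum_\tau\gamma_\tau\le|\Gamma|$. It suffices to show that $t_\tau\le\gamma_\tau$, with strict inequality when $\tau$ is floating.

If $\tau$ has no goods, then it is a single class without edges. Its pairs satisfy $q_i(g)=p_i(g)\le w_i(g)$, so they all lie in $\Gamma$, and $t_\tau\le\gamma_\tau$. Suppose that $\tau$ has a good. The sum of $x$ over the classes of $\tau$ exceeds the sum of $y$ over its edges by at most $\gamma_\tau$. Together with \eqref{eq:clearing} this gives
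\[
t_\tau\le\gamma_\tau-\kappa m_\tau+
\begin{cases}
0&\text{if $\tau$ is floating,}\\
1-\kappa&\text{if $\tau$ has a good of potential zero,}\\
1&\text{if $\tau$ has a singleton of potential zero.}
\end{cases}
\]
In the first and the third case $m_\tau\ge1$. Since $t_\tau$ is an integer, the claim follows.
\end{proof}

\subsection*{The equilibrium}
Fix $s\in\{0,1\}$. Let $p_{\min}=\min_{Y\in\mathcal I}p(Y)$, and define the \emph{cost} of an independent set $X$ by
\[
c(X)=\min\{p(Y):Y\in\mathcal I,\ |X\setminus Y|\le s\}-p_{\min}.
\]
The cost is monotone under inclusion, and $0\le c(X)\le p(X)-p_{\min}$. We come to the key lemma.

\begin{lemma}\label{lem:key}
There are $\lambda\in[1,L]^n$ and sets $I_i\subseteq Z_i$, for $i\in A$, with the following properties.
\begin{enumerate}
\item[(E1)] The set $Z_i$ maximizes $w_i-p_i$ over $\mathcal I$.
\item[(E2)] The sets $I_1,\ldots,I_n$ partition $R$, and $p_i=p$ on $I_i$.
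\item[(E3)] $c(I_i)\le1+\varepsilon$.
\item[(E4)] Either $Z_i=I_i$ and $c(Z_i)\ge1-\varepsilon\lambda_i$, or $Z_i\setminus I_i$ consists of a single good $f_i$ and $c(Z_i)\ge1+p(f_i)-p_i(f_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $X\subseteq E$ put
\[
T_i(X)=\max\{c(X')-p(X')+p_i(X'):X'\subseteq X,\ X'\in\mathcal I\}.
\]
This function is monotone in $X$ and continuous in $\lambda$. For $z\in[0,1]^P$, let $\widehat T_i(\lambda,z)$ be the expected value of $T_i(X)$ when each good $g$ is put into $X$ independently with probability $z(i,g)$. Let $\lambda_i'$ be the point of $[1,L]$ nearest to $\lambda_i+\beta_i-\widehat T_i(\lambda,z)$. By Lemmas \ref{lem:EM} and \ref{lem:count}, the correspondence
\[
(\lambda,z)\mapsto\{\lambda'\}\times K(\mathcal X(\lambda))
\]
on $[1,L]^n\times[0,1]^P$ has a fixed point $(\lambda,z)$. At this point $\widehat T_i\le\beta_i$ if $\lambda_i>1$, and $\widehat T_i\ge\beta_i$ if $\lambda_i<L$.

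We have $z\in[I,Z]$ for some $I,Z\in\mathcal X(\lambda)$. Enlarging the box, we may assume that $Z$ is a basis of $N$ and that $I$ consists of exactly one edge at each good of $R$. This gives (E1) and (E2). It also gives
\begin{equation}\label{eq:sandwich}
c(I_i)=T_i(I_i)\le\widehat T_i(\lambda,z)\le T_i(Z_i).
\end{equation}

Call agent $i$ \emph{pinned} if $\lambda_i\in\{1,L\}$ or $c(I_i)=\beta_i$. Let $n_0$ be the number of pinned agents. We build a test system with $|\Gamma|+n_0$ equations.

For each $e\in\Gamma$ take a vector $\xi$ attaining $d(e)$. These vectors have distinct first nonzero coordinates, so they are linearly independent. They give $|\Gamma|$ equations of type (a), each satisfied with an error less than $\delta$.

Next, choose a good in each of the $u$ floating components, and let $\pi_1,\ldots,\pi_u$ be the potentials of these goods. By \eqref{eq:edge}, every price has the form $\xi\cdot\bar w-B$ or $\pi_l+\xi\cdot\bar w-B$, with $\xi\in\{0,\pm1\}^P$. The cost $c(I_i)$ is a combination of prices with coefficients $0,\pm1$. Hence every pinned agent gives an equation of type (b) or (c), which is satisfied exactly.

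Lemma \ref{lem:generic} yields $|\Gamma|+n_0\le n+u$. By \eqref{eq:count},
\[
\sum_{i\in A}|Z_i\setminus I_i|=r(N)-|R|\le n-n_0 .
\]
If $i$ is not pinned, then $\widehat T_i=\beta_i$, so $T_i(I_i)<\beta_i\le T_i(Z_i)$ by \eqref{eq:sandwich}, and $Z_i\ne I_i$. There are $n-n_0$ such agents. Therefore each of them has $|Z_i\setminus I_i|=1$, and every pinned agent has $Z_i=I_i$.

Suppose that $\lambda_i=1$. Then $Z_i=I_i$ and $c(I_i)=\widehat T_i\ge\beta_i>1$. On the other hand, comparing $I_i$ in (E1) with an independent set of price $p_{\min}$, we get $c(I_i)\le p(I_i)-p_{\min}\le w_i(I_i)<1$. Thus $\lambda_i>1$ for all $i$, and (E3) follows from \eqref{eq:sandwich}.

A pinned agent has $\varepsilon\lambda_i=1$ or $c(Z_i)=\beta_i$, so she satisfies the first alternative of (E4). For any other agent, a set $X'$ attaining $T_i(Z_i)$ must contain the good $f_i\in Z_i\setminus I_i$. Hence $\beta_i\le c(X')-p(f_i)+p_i(f_i)$, which gives the second alternative.
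\end{proof}

Fix the data given by Lemma \ref{lem:key}. The goods outside $R$ are still unallocated, and this is where the spare agents are needed.

\begin{lemma}\label{lem:leftover}
There is a set $F\supseteq E\setminus R$ with $r(F)\le\rho$ which, for every $i\in A$, is spanned by $(I_i\cap F)\cup(Z_i\setminus I_i)$.
\end{lemma}

\begin{proof}
If $R=E$, take $F=\emptyset$. Otherwise some good has price $-B$. Let $\theta$ be the smallest price of a good such that no price lies in $(\theta,\theta+L]$. Then $\theta\le-B+(m-1)L<0$. Put $F=\{g:p(g)\le\theta\}$.

For $g\in F$ we have $a_i(g)\ge-\theta>0$. By (E1), $g$ is spanned by the goods $h\in Z_i$ with $a_i(h)\ge-\theta$. If such a good lies in $I_i$, then $p(h)\le\theta+w_i(h)\le\theta+L$, so $h\in F$. This proves the spanning property.

By (E4), it follows that $r(F)\le|I_i\cap F|+1$ for all $i$. The sets $I_i$ are disjoint and miss some good of $F$, so
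\[
n\,r(F)\le|F|-1+n\le k\,r(F)+n-1 .
\]
Thus $r(F)\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
There are finitely many partitions and $\varepsilon$ is arbitrarily small. So it suffices to obtain the required inequalities with an additive error of $3\varepsilon$.

Call a set $Y\in\mathcal I$ \emph{affordable} if $p(Y)-p_{\min}\le1+\varepsilon$. By (E2) and (E4), every agent satisfies $p_i(Z_i)-p_{\min}\ge1-\varepsilon\lambda_i$. If $Y$ is affordable, then (E1) and $p_i\le p$ give
\[
w_i(Y)-w_i(Z_i)\le p(Y)-p_i(Z_i)\le\varepsilon+\varepsilon\lambda_i .
\]
Since $\lambda_i\ge1$ and $\eta_i(E)\le\varepsilon$, we obtain
\begin{equation}\label{eq:afford}
v_i(Y)\le v_i(Z_i)+3\varepsilon\qquad\text{for every affordable }Y.
\end{equation}

We start with (iii) and take $s=0$. By (E3), each $I_j$ lies in an affordable set, so $v_i(I_j)\le v_i(Z_i)+3\varepsilon$. Partition the set $F$ from Lemma \ref{lem:leftover} into independent sets $F_1,\ldots,F_n$, and put $X_j=(I_j\setminus F)\cup F_j$. These sets partition $E$. Each $X_j$ is independent, because $Z_j$ is independent and $Z_j\setminus(I_j\setminus F)$ spans $F$. Since $|X_j\setminus I_j|\le\rho$ and $|Z_i\setminus X_i|\le\rho+1$, statement (iii) follows.

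Now let $n\ge2k$ and $s\in\{0,1\}$. Then $r(F)\le\rho=1$, so $|F|\le k\le n$. Hence the agents with $I_j\cap F=\emptyset$ are at least as many as the goods of $E\setminus R$. Give these goods to distinct such agents, and let $X_j\supseteq I_j$ be the resulting bundles. They partition $E$. If agent $j$ receives a good $g$ in this step, then $g$ is spanned by $f_j$ alone, by Lemma \ref{lem:leftover}. So $X_j=I_j+g$ is independent.

We claim that for every $j$ there is an affordable set $Y_j$ with $|X_j\setminus Y_j|\le s$. By (E3), there is an affordable $Y$ with $|I_j\setminus Y|\le s$. We can take $Y_j=Y$, unless $X_j=I_j+g$ with $g\notin R$ and $g\notin Y$. In that case $g$ has the lowest possible price $-B<0$. If $Y+g$ is independent, take $Y_j=Y+g$. Otherwise the circuit in $Y+g$ contains a good $h\notin X_j$, and we take $Y_j=Y+g-h$.

For $s=0$, inequality \eqref{eq:afford} gives $v_i(X_j)\le v_i(Z_i)+3\varepsilon$ for all $i,j$. Since $|Z_i\setminus X_i|\le1$, this proves (i).

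Finally, let $s=1$, fix $i,j$, and write $Y=Y_j$. It suffices to find $C\subseteq Y$ with $|C|\le1$ and $v_i(Y\setminus C)\le v_i(I_i)+3\varepsilon$. If $Z_i=I_i$, then $C=\emptyset$ works, by \eqref{eq:afford}. Otherwise $Z_i=I_i+f$, where $f=f_i$, and we choose $C$ as follows.
\begin{itemize}
\item If $f\in Y$, let $C=\{f\}$.
\item If $f\notin\cl(Y)$, let $C=\emptyset$.
\item If $f\in\cl(Y)\setminus Y$, then the circuit in $Y+f$ contains a good $h\ne f$ outside $\cl(I_i)$, because $f\notin\cl(I_i)$. Let $C=\{h\}$.
\end{itemize}
In all cases $f\notin Y\setminus C$, the set $C$ is disjoint from $I_i$, and both $(Y\setminus C)+f$ and $I_i\cup C$ are independent. The latter set misses at most one good of $Z_i$, so (E4) gives $p(I_i\cup C)-p_{\min}\ge c(Z_i)\ge1$. Compare $I_i+f$ with $(Y\setminus C)+f$ in (E1). The terms with $f$ cancel, and we get
\[
w_i(Y\setminus C)-w_i(I_i)\le p(Y\setminus C)-p(I_i)=p(Y)-p(I_i\cup C)\le\varepsilon .
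\]
Hence $v_i(Y\setminus C)\le v_i(I_i)+2\varepsilon$, which proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:blocks}}

We improve a distribution of the blocks by letting two agents swap their goods within one block, as in the work of Erd\H{o}s and Spencer on Latin transversals \cite{ES}. A swap may be obstructed by other goods, which we then try to swap in turn. This is organized by a lexicographic argument in the spirit of Haxell \cite{Haxell}.

Let $k=\max_i\chi(M_i)$. By adding goods that are coloops in every $M_i$, we may assume that all blocks have size $n$. Let $N$ now denote the direct sum of $M_1,\ldots,M_n$, on the set $A\times E$ of \emph{cells}. Ranks, closures, and circuits refer to $N$, and $\nu(U)=|U|-r(U)$ is the nullity of $U$. Note that $|\cl(W)|\le k\,r(W)$ for every set of cells $W$.

An \emph{assignment} is a set $\mu$ of cells that matches the agents bijectively with the goods of each block. We look for an independent assignment. For distinct cells $e=(i,g)$ and $f=(j,h)$ of $\mu$ in the same block, put
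\[
S(e,f)=\{(i,h),(j,g)\}.
\]
Replacing $e,f$ by $S(e,f)$ gives another assignment. The two cells of $S(e,f)$ lie in different summands of $N$. The sets $S(e,f)$ for different pairs $\{e,f\}$ are disjoint from each other and from $\mu$.

Consider a sequence $(e_1,f_1),\ldots,(e_t,f_t)$ of such pairs, possibly empty, and let $S_u=S(e_u,f_u)$. For $0\le u\le t$ put
\[
U_u=\mu\cup S_1\cup\cdots\cup S_u,\qquad F_u=\{f_1,\ldots,f_u\},\qquad W_u=B_u\cup F_u\cup S_1\cup\cdots\cup S_u,
\]
where $B_u$ is the set of cells of $\mu$ that lie in a circuit contained in $U_u$. Let $B_{-1}=\emptyset$. We call the sequence a \emph{chain} for $\mu$ if, for $u=1,\ldots,t$,
\begin{enumerate}
\item[(C1)] there is $s$ with $0\le s<u$ such that $e_u\in B_s$ and $e_u,f_u\notin B_{s-1}\cup F_s$;
\item[(C2)] $S_u\cap\cl(W_{u-1})=\emptyset$.
\end{enumerate}
By (C2), the sets $S_u$ are disjoint, so there are finitely many chains. Choose an assignment $\mu$ and a chain for it whose \emph{signature} $(\nu(U_0),\ldots,\nu(U_t),\infty)$ is lexicographically smallest. In particular, this chain cannot be extended.

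\begin{lemma}\label{lem:blocked}
For every $u=1,\ldots,t$, the set $S_u$ meets $\cl(U_{u-1}-f_u)$.
\end{lemma}

\begin{proof}
Suppose that this fails for some $u$, and take $s$ as in (C1). Let $\mu'$ arise from $\mu$ by replacing $e_u,f_u$ by $S_u$. The cells of the first $s$ pairs lie in $B_{s-1}\cup F_s$, so they belong to $\mu'$. Mark with primes the sets defined by $\mu'$ and these $s$ pairs.

For $l\le s$ we have $U_l'=(U_l\setminus\{e_u,f_u\})\cup S_u$. By our supposition, neither cell of $S_u$ lies in a circuit of $U_l'$. So the circuits of $U_l'$ are exactly the circuits of $U_l$ that avoid $e_u$ and $f_u$.

For $l<s$ these are all circuits of $U_l$. Hence $B_l'=B_l$, $W_l'=W_l$, and $\nu(U_l')=\nu(U_l)$. It follows that the first $s$ pairs form a chain for $\mu'$. Since $e_u\in B_s$, we have $\nu(U_s')<\nu(U_s)$. This chain has a smaller signature, a contradiction.
\end{proof}

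\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Suppose that $\mu$ is dependent. Put
\[
Q_s=B_s\setminus(B_{s-1}\cup F_s),\qquad Q=Q_0\cup\cdots\cup Q_t,\qquad b=|Q| .
\]
The sets $Q_s$ are disjoint, $Q_0\ne\emptyset$, and $B_t\subseteq Q\cup F_t$.

Let $u\ge1$. By Lemma \ref{lem:blocked}, some cell $a\in S_u$ lies in a circuit contained in $(U_{u-1}-f_u)+a$. By (C2), this circuit has another cell outside $W_{u-1}$, and that cell belongs to $Q_u$. So $Q_u\ne\emptyset$ and $\nu(U_u)>\nu(U_{u-1})$. Consequently $b>t$ and $\nu(U_t)>t$. All circuits of $U_t$ lie in $W_t$, so $\nu(W_t)>t$. Since $|W_t|\le b+3t$, we get $r(W_t)<3b$, and therefore
\begin{equation}\label{eq:span}
|\cl(W_t)|<3kb .
\end{equation}

Call a pair of cells of $\mu$ in the same block \emph{available} if one of them lies in $Q$ and neither lies in $F_t\setminus Q$. An available pair can be ordered so as to satisfy (C1) with $u=t+1$: take for $s$ the least index such that $Q_s$ meets the pair. Since the chain cannot be extended, $S(e,f)$ meets $\cl(W_t)$ for every available pair $\{e,f\}$. The set $\cl(W_t)$ also contains the $b$ cells of $Q$. Thus, by \eqref{eq:span}, there are fewer than $(3k-1)b$ available pairs.

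On the other hand, consider a block with $xn$ cells of $Q$ and $yn$ cells of $F_t\setminus Q$, where $x+y\le1$. It contains
\[
xn(n-xn-yn)+\binom{xn}{2}=n^2x\Bigl(1-y-\frac x2\Bigr)-\frac{xn}2
\]
available pairs. We have $x(1-y-x/2)\ge(3x-y)/8$. Indeed, both sides are affine in $y$, the inequality is clear for $y=0$, and for $y=1-x$ it reads $(x-1/2)^2\ge0$. Summing over the blocks, we find at least
\[
\frac{n(3b-t)}8-\frac b2\ge\Bigl(\frac n4-\frac12\Bigr)b\ge\Bigl(3k-\frac12\Bigr)b
\]
available pairs. This contradiction shows that $\mu$ is independent.
\end{proof}

\section{Proof of Theorem \ref{thm:negative}}

In both constructions a bundle is independent if it has at most one good in each class of a given partition. The chromatic number is then the size of a largest class.

\begin{proof}[Proof of Theorem \ref{thm:negative}]
(i) Let $l>t(n-1)$. For each $u\in\mathbb Z_l$ take a good $a_u$ of value $1$ and a set $C_u$ of $n-1$ goods of value $0$. The classes of $M_1$ are the sets $C_u+a_u$. The classes of $M_2=\cdots=M_n$ are the sets $C_u+a_{u+1}$.

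There are $ln$ goods, so in a feasible partition every agent takes exactly one good from each of her classes. It follows that $X_1$ also has exactly one good in each set $C_u+a_{u+1}$. Hence
\[
a_u\in X_1\iff X_1\cap C_u=\emptyset\iff a_{u+1}\in X_1 .
\]
So agent $1$ receives all valuable goods or none of them. In the first case the others envy her by $l>t$. In the second case she envies somebody by at least $l/(n-1)>t$.

(ii) Let $d=t+2$ and $q=\lfloor n^{1/d}\rfloor$, with $n$ so large that $q\ge d$. Take $m=(d-1)n+1$ goods and split them into $q$ groups of size at most $\lceil m/q\rceil$. There are $\binom qd\le n$ unions of $d$ groups. So we can give each agent $i$ such a union $S_i$ in such a way that every union is used.

Agent $i$ values the goods of $S_i$ at $1$ and all other goods at $0$. The classes of $M_i$ are $S_i$ and the singletons outside $S_i$. Thus $\chi(M_i)\le d\lceil m/q\rceil\le C_t\,n^{1-1/d}$.

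In a feasible partition some bundle $X_j$ has at least $d$ goods, and any $d$ goods lie in some $S_i$. Then $v_i(X_j)\ge t+2$, while $v_i(X_i)\le1$.
\end{proof}

\section{Final remarks}

We close with three questions. In the proof of Theorem \ref{thm:common}(ii), a second good is removed only when the set $Y_j$ spans the good $f_i$ that agent $i$ had to give up. We do not know whether more spare agents can compensate for this loss.

\begin{problem}
Is there a constant $C$ such that Conjecture \ref{conj:common} holds for all matroids with $n\ge C\chi(M)$?
\end{problem}

For individual matroids, Theorem \ref{thm:negative}(i) also rules out the epistemic version of Conjecture~\ref{conj:various}. Indeed, some agent receives no valuable good, and in every rearrangement of the remaining goods some bundle has more than $t$ of them. The construction in part (ii) does not have this property, which leaves room for an epistemic theorem with spare agents.

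\begin{problem}
Is there a constant $c>0$ such that, for arbitrary additive valuations, a feasible epistemic EF1 partition exists whenever $\chi(M_i)\le cn$ for all $i$? Does a feasible EF1 partition exist whenever $\chi(M_i)\le cn^{2/3}$ for all $i$?
\end{problem}

Finally, our proofs give no polynomial bound on the time needed to find the partitions. The first uses a fixed point theorem, and the second a lexicographic minimum.

\begin{problem}
Can the partitions in Theorems \ref{thm:common} and \ref{thm:blocks} be found in polynomial time, given independence oracles?
\end{problem}

\end{document}
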